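\documentclass{amsart}
\usepackage{amsmath,amssymb}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\QQ{{\mathbb Q}}
\def\NN{{\mathbb N}}
\def\Rc{{\mathcal R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Robot's finger and the complexity of inverse kinematics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study the inverse kinematics of the Lai--Loreti robot finger, a planar
manipulator with binary controls described by a ratio $\rho$ and an angle
$\omega$. In every open set of parameters the problem is NP-hard under
randomized reductions. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the
fingers whose optimal error can be attained within a factor two in polynomial
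time form a meagre set. For $\omega=\pi/2$ such an algorithm exists when
$\rho>1+\sqrt2$, while for a dense set of ratios in $(7/3,1+\sqrt2)$ the problem
is NP-hard for one fixed finger, even at the accuracy of the last phalanx.
\end{abstract}
\maketitle

\section{Introduction}
The purpose of this paper is to determine whether the self-similar robot finger
of Lai and Loreti \cite{LL} can be steered efficiently. The $j$-th phalanx of
this finger has length $0$ or $\rho^{-j}$, and each joint bends by $0$ or
$\omega$. Given a target and a number $n$ of phalanxes, the \emph{inverse
kinematics} problem asks for controls that bring the tip close to the target. We
call a finger \emph{tractable} if the least possible error can be attained,
within a factor two, in polynomial time.

We prove that the problem is NP-hard when $(\rho,\omega)$ is part of the input
and ranges in any prescribed open subset of $(1,\infty)\times(0,\pi)$, even if
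one tolerates a factor $2^{cn}$ in the error. The reduction is deterministic for
$\rho<2$ and randomized for $\rho>2$ (Theorem \ref{thopen}). It follows that,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a typical finger in the sense of Baire
is not tractable, even by an algorithm designed for that finger alone (Theorem
\ref{thmeagre}).

For right angles we obtain more. Every ratio greater than $1+\sqrt2$ is
tractable (Proposition \ref{peasy}). This constant is sharp unless
$\mathrm P=\mathrm{NP}$: the interval $(7/3,1+\sqrt2)$ contains a dense set of
polynomial time computable ratios for each of which the problem is NP-hard, even
at an accuracy far coarser than the last phalanx (Theorem \ref{thone}). The
workspace of such a finger is a self-similar set, generated by four
similarities, which is NP-hard to draw.

One idea underlies the three reductions. Near suitable parameters, a group of
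phalanxes can be arranged in two ways with almost the same effect on the tip.
The choice between them stores a bit. The small discrepancy has an expansion in
base $\rho$ which we may prescribe by moving the parameters, and this expansion
copies the bit to many other scales. There the target tests it against other
bits.

\subsection{Previous work and motivations}
Manipulators with many two-state actuators were proposed in \cite{Chi} as an
inexpensive way to obtain precision. Their configurations are exponentially
many, so exhaustive search is impractical. A linear time procedure guided by the
density of the workspace was given in \cite{EC}. The model of \cite{LL} turns
configurations into expansions in non-integer bases, and the conclusions of that
paper propose to derive inverse kinematics algorithms from expansion algorithms,
such as those of \cite{KL}. Our results show the limits of this programme.

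If the links may have arbitrary lengths, hardness is classical: the lengths
encode an instance of {\sc Partition}, as in the ruler folding problem
\cite{HJW}. This is not available here, since the lengths form a geometric
progression and all joints are equal. We know of no earlier hardness result for
the model.

On the side of numeration, equalities between expansions in a Pisot base are
recognized by finite automata \cite{Fro}, while the existence of an expansion in
a general rational base is the target discounted-sum problem \cite{BHO}.
Self-similar sets with polynomial time data and an effective open set condition
are polynomial time computable \cite{KKT}. Theorem \ref{thone} shows that some
separation hypothesis is needed, unless $\mathrm P=\mathrm{NP}$. Undecidability
results are known for self-affine systems whose maps are part of the input
\cite{Dub}.

We borrow several tools. Sidon sets are used to encode Boolean equations in a
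product of polynomials in \cite{LFP}, for the closest vector problem in ideal
lattices. One structure serving all instances of a given size is the idea of
\cite{BN}. Lemma \ref{ltrans} is a transversality estimate in the manner of
\cite{PS,Sol}. The irreducibility argument in Lemma \ref{lbase} is known, see
\cite{BHKP}, and Lemma \ref{lrigid}(i) is a gap principle of the kind used in
\cite{Len}. For numbers with one or few expansions in a real base, the model for
Lemma \ref{ltrack}, we refer to \cite{EJK,Sid}.

\subsection{Organization of the paper}
Section \ref{smodel} recalls the model and defines the problem. Section
\ref{swire} explains how Boolean equations are written into expansions. Section
\ref{sopen} treats open sets of parameters and typical fingers. Section
\ref{sright} is devoted to right angles.

\section{The model}\label{smodel}
A \emph{finger} is a pair $(\rho,\omega)\in(1,\infty)\times(0,\pi)$. A
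\emph{configuration} with $n$ phalanxes is given by extension controls
$\mathbf u\in\{0,1\}^n$ and rotation controls $\mathbf v\in\{0,1\}^n$. Its tip
is the complex number
$$z_n=\sum_{j=1}^n\frac{u_j}{\rho^j}\,e^{-i\omega\Omega_j},\qquad
\Omega_j:=v_1+\dots+v_j .$$
We denote by $\Rc_n$ the set of these tips and by $\Rc_\infty$ the
\emph{asymptotic reachable workspace}, namely the set of the corresponding
infinite sums. Thus $\Rc_n\subset\Rc_{n+1}\subset\Rc_\infty$, and $\Rc_\infty$
is the attractor of the four similarities $z\mapsto\rho^{-1}e^{-iv\omega}(z+u)$,
$u,v\in\{0,1\}$. As in the definition of the workspace in \cite{LL},
self-intersections are not excluded.

\begin{Remark}\label{rfeas}
We shall specify configurations by listing the extended phalanxes $j$ together
with the integers $\Omega_j$. A list can be realized if and only if, starting
from $\Omega_0=0$, each increment of $\Omega_j$ lies between $0$ and the
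increment of $j$.
\end{Remark}

\subsection{Inverse kinematics}
A finger is \emph{tractable} if some deterministic algorithm, given $n,k\in\NN$
and $w\in\QQ(i)$, finds a configuration with
\begin{equation}\label{ik}
|z_n-w|\le 2\dist(w,\Rc_n)+2^{-k}
\end{equation}
in time polynomial in $n$, $k$ and the size of $w$. As usual \cite{Ko}, the
algorithm may ask, at cost $j$, for dyadic approximations of $\rho$ and $\omega$
with error less than $2^{-j}$, and it must succeed for all valid answers. The
algorithm and the polynomial may depend on the finger. A real number is
\emph{polynomial time computable} if such approximations can be produced in time
polynomial in $j$.

\begin{Remark}
If $\mathrm P=\mathrm{NP}$, then every finger is tractable, because the error of
a given configuration can be evaluated in polynomial time. A complexity
assumption is therefore unavoidable in what follows.
\end{Remark}

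\section{Robot's finger and Boolean equations}\label{swire}
An instance of {\sc Exact Cover} is a list $E_1,\dots,E_K$ of subsets of
$\{1,\dots,M\}$. A \emph{solution} is a vector $f\in\{0,1\}^M$ such that
$\sum_{\nu\in E_k}f_\nu=1$ for every $k$. Solvability is NP-complete \cite{GJ}.
By adding unused variables we may assume that $M$ exceeds any given constant.

To any list $E_1,\dots,E_K$, repetitions allowed, we attach
$$p_\nu:=2M\nu^2+\nu,\qquad j_k:=9M^3k,\qquad J:=9M^3(K+1),$$
$$\Sigma:=\{j_k-p_\nu\mid k\le K,\ \nu\in E_k\},\qquad
V_j:=\{\nu\le M\mid j-p_\nu\in\Sigma\}.$$
The numbers $p_\nu$, $j_k$, $s$ and $p_\nu+s$, where $s\in\Sigma$, all lie in
$[M,J]$. For $f\in\ZZ^M$ we set $F_j(f):=\sum_{\nu\in V_j}f_\nu$, so that
\begin{equation}\label{conv}
\Big(\sum_{s\in\Sigma}X^s\Big)\Big(\sum_{\nu=1}^M f_\nu X^{p_\nu}\Big)
=\sum_{j=1}^JF_j(f)X^j .
\end{equation}

\begin{Lemma}\label{lwire}
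We have $V_{j_k}=E_k$ for every $k$. Every other $V_j$ has at most one element.
\end{Lemma}
\begin{proof}
Since $0<p_\nu\le3M^3$, the equality $j_k-p_\nu=j_{k'}-p_\mu$ forces $k=k'$ and
$\nu=\mu$. This gives the first claim. If $\nu\ne\nu'$ belong to $V_j$, then
$$j=j_k-p_\mu+p_\nu=j_{k'}-p_{\mu'}+p_{\nu'}$$
for suitable indices. Again $k=k'$, so $p_\nu-p_{\nu'}=p_\mu-p_{\mu'}$. Reducing
modulo $2M$ we get $\nu-\nu'=\mu-\mu'\neq0$, and then
$\nu^2-\nu'^2=\mu^2-\mu'^2$. Hence $\nu=\mu$ and $j=j_k$.
\end{proof}

We shall work near angles $\omega_0=2\pi a/q$, where $q\ge4$ is a power of $2$
and $a$ is odd. Every interval contains such angles with $q$ arbitrarily large.
Set $\zeta:=e^{-i\omega_0}$, a primitive $q$-th root of unity. The \emph{digits}
of a configuration are $d_j:=u_j\zeta^{\Omega_j}$, and we define
$$D(X):=\sum_{j=1}^nd_jX^j,\qquad\widehat D(X):=\sum_{j=1}^n\Omega_jd_jX^j .$$
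The digits ignore full turns made by retracted phalanxes, but $\widehat D$
records them. By Taylor's formula, for the finger with $1/\rho=x+\xi$ and
$\omega=\omega_0+\eta$,
\begin{equation}\label{taylor}
z_n=D(x)+\xi D'(x)-i\eta\widehat D(x)+O(\xi^2+\eta^2).
\end{equation}
This is uniform in $n$ and in the controls, as long as $x$ and $x+\xi$ stay in a
compact subset of $(0,1)$.

\section{Hardness near every finger}\label{sopen}

\begin{Theorem}\label{thopen}
Let $U\subseteq(1,\infty)\times(0,\pi)$ be open and non-empty. There are $c>0$
and a randomized polynomial time algorithm that transforms an instance of
{\sc Exact Cover} into a rational pair $(\rho,\omega)\in U$, an integer
$n\ge3/c$ written in unary, a target $w\in\QQ(i)$ and a rational $\delta>0$,
such that:
\begin{enumerate}
\item[(a)] if the instance is solvable, then $\dist(w,\Rc_n)\le\delta$;
\item[(b)] otherwise $\dist(w,\Rc_n)\ge2^{cn}\delta$ with probability at least
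$2/3$.
\end{enumerate}
If $U$ contains a finger with $\rho<2$, the algorithm can be taken
deterministic.
\end{Theorem}

It suffices to construct real data that can be approximated in polynomial time
and satisfy $\delta\ge2^{-n^3}$. Indeed the tips are locally Lipschitz functions
of $(\rho,\omega)$, uniformly in the configuration. Rounding within $2^{-n^4}$
thus costs a constant factor, which is absorbed by decreasing $c$. In this
section $c$, $C$ and the implied constants are positive and independent of the
instance, and $M$ is large.

\subsection{Ratios greater than two}
Assume that $U$ meets $\{\rho>2\}$. Fix $\omega_0$ as above and an interval
$I=[x_-,x_+]\subset(0,1/2)$ with rational endpoints such that
$(1/x,\omega_0)\in U$ for all $x\in I$.

\begin{Lemma}\label{ltrans}
After shrinking $I$, there is $c>0$ with the following property. For every
complex polynomial $\phi=\sum_l\phi_lX^l$ with $|\phi_0|\ge1$ and all
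$|\phi_l|\le2$, the function $\psi(x)=x^{-2}\phi(x)$ satisfies
$|\psi(x)-\psi(x')|\ge c|x-x'|$ on $I$.
\end{Lemma}
\begin{proof}
We have
$$x^3|\psi'(x)|=\Big|\sum_l(l-2)\phi_lx^l\Big|\ge2-2x-\frac{2x^3}{(1-x)^2}.$$
The right-hand side is decreasing and vanishes at $1/2$, so $|\psi'|\ge2c$ on
$I$ for some $c>0$. Moreover $\psi''$ is bounded on $I$ independently of $\phi$.
On a short enough interval $\psi'$ therefore varies by at most $c$, and the
claim follows by integration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thopen} when $U$ meets $\{\rho>2\}$]
Append to the list $E_1,\dots,E_K$ two copies of each singleton $\{\nu\}$, and
apply Section \ref{swire} to the longer list. Set $\kappa_j:=1-i$ for
$j=j_1,\dots,j_K$, set $\kappa_j:=-i$ at the indices attached to the second
copies of the singletons, and set $\kappa_j:=0$ otherwise. For $f\in\ZZ^M$ let
$$\gamma_j(f):=\kappa_j+iF_j(f).$$
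By Lemma \ref{lwire}, if $f$ is a solution, then all $\gamma_j(f)$ belong to
$\{0,1,\pm i\}$. For any other $f\in\ZZ^M$, some $|\gamma_j(f)|$ is at least
$\sqrt2$.

Fix $g\in\NN$ with $2^{-g}<1-\cos(2\pi/q)$, and a rational $\lambda\in(1,3/2)$
with $4\lambda x_+^2<1$. Set
$$G:=g+2q,\qquad m:=G(J+1),\qquad N:=m^3,\qquad n:=N+m,$$
$$W:=1+X+\dots+X^g,\qquad T=\sum_jt_jX^j:=W\sum_\nu X^{Gp_\nu}.$$
The coefficients of $T$ form $M$ blocks of ones, and $\deg T<m$. Choose $x\in I$
uniformly at random; only polynomially many of its bits are needed for the
rounding. With $p=(p_1,\dots,p_M)$, define
$$\rho:=\frac1x,\qquad\omega:=\omega_0+\eta(x),\qquad
\eta(x):=\frac{x^N}{q}\sum_{s\in\Sigma}x^{Gs},$$
$$w:=T(x)+x^NW(x)\sum_{j=1}^J\big(\kappa_j-iF_j(p)\big)x^{Gj}.$$
For fixed controls we regard $\Delta(x):=z_n-w$ as a function of $x\in I$.

Call a configuration \emph{regular} if $d_j=t_j$ for all $j\le N$. In that case
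$\Omega_j$ is constant on the $\nu$-th block and divisible by $q$; write it as
$q(p_\nu+f_\nu)$ with $f_\nu\in\ZZ$. The phalanxes beyond $N$ contribute
$O(nx^N)$ to $\widehat D(x)$. Hence (\ref{conv}) and (\ref{taylor}), with
$\xi=0$, give
\begin{equation}\label{regular}
\Delta(x)=x^NH(x)+O(nx^{2N}),\qquad
H:=\sum_{j=1}^md_{N+j}X^j-W\sum_{j=1}^J\gamma_j(f)X^{Gj}.
\end{equation}
If $f$ is a solution, then by Remark \ref{rfeas} and the choice of $G$ there is
a regular configuration with this $f$ and with $H=0$. This proves (a) with
$\delta=Cnx^{2N}$.

Suppose now that there is no solution. Say that $x$ is \emph{bad} for a
configuration if $|\Delta(x)|\le\lambda^Nx^{2N}$. To prove (b) we show that the
set of those $x$ which are bad for some configuration has measure tending to $0$
as $M\to\infty$.

\emph{Regular configurations.} Here $H$ has a coefficient of modulus at least
$\sqrt2-1$, and at a bad point $|H(x)|\le\varepsilon:=2(3/4)^N$. If
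$\{x\in I\mid|H(x)|\le\varepsilon\}$ has measure $\mu>0$, it contains $m+1$
points at mutual distance at least $\mu/(m+1)$. Lagrange interpolation bounds
each coefficient of $H$ by $(m+1)\varepsilon\,(2(m+1)/\mu)^m$. Thus
$\mu\le Cm(3/4)^{m^2}$. Since $f$ is determined by $v_1,\dots,v_m$, there are at
most $2^m(q+1)^m$ polynomials $H$. The total measure tends to $0$.

\emph{Other configurations.} Let $j\le N$ be the first index with $d_j\ne t_j$,
and write
$$\Delta(x)=x^j\phi(x)+Y(x),\qquad\phi:=X^{-j}(D-T).$$
The function $Y=(z_n-D(x))-(w-T(x))$ satisfies
$$|Y(x)|\le Cx^{N+M},\qquad|Y'(x)|\le Cnx^{N+M},$$
by (\ref{conv}) and because $\Sigma$ and the $j_k$ lie in $[M,J]$. If
$|\phi|\ge c$ on $I$, then $|\Delta|\ge cx^N/2$ and no point is bad. This
happens in the first three of the following four cases.
\begin{enumerate}
\item $j>m$. Then $|\phi(x)|\ge1-x_+/(1-x_+)>0$.
\item $|d_j-t_j|<1$ and $j$ is the first index of a block. Then $d_j$ is a
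$q$-th root of unity different from $1$. Moreover $\re(t_l-d_l)$ is non-negative
along the block and at least $-1$ afterwards. So
$-\re\phi(x)\ge1-\cos(2\pi/q)-2^{-g}>0$.
\item $|d_j-t_j|<1$ and $j$ is not the first index of a block. Both $d_j$ and
$t_j$ are non-zero, so $d_{j-1}=t_{j-1}=t_j=1$. Hence $d_j=\zeta$ and
$\omega_0<\pi/3$. Let $r:=\lfloor\pi/\omega_0\rfloor\ge3$. For $l<r$ the digit
$d_{j+l}\in\{0,\zeta,\dots,\zeta^{l+1}\}$ has non-positive imaginary part. So
$$-\im\phi(x)\ge\sin\omega_0-2^{1-r}\ge\frac2{r+1}-2^{1-r}>0.$$
\item $j\le m$ and $|d_j-t_j|\ge1$. Lemma \ref{ltrans} applies to $\phi$, and
the derivative of $x^{-j-2}Y$ tends uniformly to $0$. Therefore
$x^{-j-2}\Delta$ satisfies the conclusion of that lemma with $c/2$. The bad set
has diameter at most $C(\lambda x_+^2)^Nx_-^{-m}$.
\end{enumerate}
There are $4^n$ configurations, so the last case contributes measure at most
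$C(4\lambda x_+^2)^N(4/x_-)^m$. This tends to $0$ because $N=m^3$.
\end{proof}

\subsection{Ratios smaller than two}
For $\rho<2$ the above count of configurations is too large. We replace it by an
algebraic argument.

\begin{Lemma}\label{lbase}
Every open subinterval of $(1/2,1)$ contains a root $x_0$ of an irreducible
polynomial $P$ of odd degree, with all coefficients $\pm1$, which has a second
root in $(0,1)$.
\end{Lemma}
\begin{proof}
Take a transcendental $y$ in the interval. Choosing each sign opposite to the
current partial sum, we obtain a series $\Phi=1\pm X\pm X^2\pm\cdots$ whose
$j$-th partial sum at $y$ has modulus at most $y^{j+1}/(1-y)$. Thus $\Phi(y)=0$.
Both signs occur infinitely often, since $y$ is transcendental. Pick $y'$ in the
interval with $\Phi(y')\ne0$. Changing one remote sign we may arrange that
$\Phi(y)\Phi(y')<0$.

Extend a long initial segment of this series to a polynomial $P$ with $2^k$
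coefficients $\pm1$ and $P(1)=2$. Then $P(y)P(y')<0$, while $P(0)$ and $P(1)$
are positive. This gives the two roots. Finally $P(X+1)\equiv X^{2^k-1}\pmod2$
has constant term $2$, so Eisenstein's criterion applies.
\end{proof}

The roots of $P$ are algebraic units of modulus less than $2$. None has modulus
$1$: otherwise the set of roots would be invariant under inversion and, having
odd cardinality, would contain $1$ or $-1$.

\begin{Lemma}\label{lrigid}
There is $\Gamma\in\NN$, depending on $P$, with the following properties.
\begin{enumerate}
\item[(i)] Let $Q\in\ZZ[X]$ have coefficients of modulus at most $2$ and vanish
at $x_0$. If $\Gamma$ consecutive coefficients are zero, then the parts of $Q$
before and after them both vanish at $x_0$.
\item[(ii)] Let $Q_1,Q_2$ have coefficients in $\{0,\pm1\}$. Assume that any two
coefficients of $Q_1$ of opposite sign, and any two non-zero coefficients of
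$Q_2$, are at least $\Gamma$ places apart. If $Q_1(x_0)=Q_2(x_0)$, then
$Q_1=Q_2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Write $Q=Q_-+X^{k+\Gamma}Q_+$ with $\deg Q_-\le k$, and consider the
algebraic integer $x_0^{-k}Q_-(x_0)=-x_0^\Gamma Q_+(x_0)$. Its conjugate at a
root $y$ of $P$ is $O(1)$ if $|y|>1$, and $O(|y|^\Gamma)$ if $|y|<1$. For large
$\Gamma$ its norm is less than $1$ in modulus, so it is zero.

(ii) Let $y'<y$ be roots of $P$ in $(0,1)$. Then $Q_1-Q_2$ vanishes at both.
Suppose that its first non-zero coefficient has index $j$. Up to a sign, at
$x\in\{y',y\}$ we have
$$0=x^{-j}(Q_1-Q_2)(x)=b(x)-\tau x^h+O(y^\Gamma),$$
where $b$ has coefficients in $\{0,1\}$, $\tau\in\{0,\pm1\}$, $h\ge0$, and
$b-\tau X^h$ has non-zero constant term. If $\tau\le0$ or $h\ge1$, then
$b(y)-\tau y^h\ge1-y$, which is impossible for large $\Gamma$. Otherwise
$b(0)=0$, and both $b(y)$ and $b(y')$ equal $1+O(y^\Gamma)$. For large $\Gamma$
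this contradicts $b(y)\ge(y/y')\,b(y')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thopen} when $U$ meets $\{\rho<2\}$]
Choose $x_0$ and $P$ by Lemma \ref{lbase}, and then $\omega_0$, so that
$(1/x_0,\omega_0)\in U$ and $q\ge4(\Gamma+\ell)$, where $\ell:=\deg P$. Write
$P=A-B$, where $A$ and $B$ are non-zero and have coefficients in $\{0,1\}$ and
disjoint supports. Apply Section \ref{swire} to the instance and set
$$G:=J\ge4q,\qquad n:=2G(J+1),\qquad r_\nu:=G(J+1+p_\nu).$$
Call $j\in\{1,\dots,J\}$ \emph{free} if it is none of the $j_k$. Given
$f\in\{0,1\}^M$, and $h_j\in\{0,1\}$ for each free $j$, let $\mathcal K(f,h)$ be
a configuration with the following extended phalanxes:
\begin{itemize}
\item the phalanx $Gj$ for each free $j$, with $\Omega=q(j+h_j)+q/4$;
\item for each $\nu$, those in the support of $X^{r_\nu}A$ if $f_\nu=0$, or of
$X^{r_\nu}B$ if $f_\nu=1$, all with $\Omega=q(J+1+p_\nu)$;
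\item for each $\nu$, the two \emph{guards} $r_\nu-q/4$ and $r_\nu+\ell+q/4$,
with $\Omega=q(J+1+p_\nu)-q/4$ and $\Omega=q(J+1+p_\nu)+q/4$ respectively.
\end{itemize}
It exists by Remark \ref{rfeas}. Let $T$ and $\widehat T$ be the polynomials $D$
and $\widehat D$ of $\mathcal K(0,0)$.

We claim that every configuration with $D(x_0)=T(x_0)$ satisfies
\begin{equation}\label{fibre}
D=T-P\sum_\nu f_\nu X^{r_\nu}\qquad\text{for some }f\in\{0,1\}^M.
\end{equation}
Write $D=\sum_{0\le k<q/2}\zeta^kD_k$, where $D_k$ has coefficients in
$\{0,\pm1\}$, and likewise for $T$. The fields $\QQ(x_0)$ and $\QQ(\zeta)$ have
coprime degrees, so $D_k(x_0)=T_k(x_0)$ for every $k$. Reversing a direction
takes at least $q/2$ joints. Hence Lemma \ref{lrigid}(ii) gives $D_k=T_k$ for
$k\ne0$, and in particular the guards are present.

A quarter turn takes at least $q/4$ joints, so $D_0-T_0$ has no term at distance
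less than $q/4$ from a guard. By Lemma \ref{lrigid}(i), each of the pieces into
which the guards cut $D_0-T_0$ vanishes at $x_0$. The pieces outside the
intervals $[r_\nu,r_\nu+\ell]$ are zero by Lemma \ref{lrigid}(ii), with $Q_2=0$.
The piece on $[r_\nu,r_\nu+\ell]$ equals $-f_\nu X^{r_\nu}P$ for an integer
$f_\nu$. The digits there are those of $(1-f_\nu)A+f_\nu B$, so
$f_\nu\in\{0,1\}$. This proves the claim.

Now set $\varepsilon:=2^{-n^2}$ and
$$\xi:=\frac{\varepsilon\,x_0^{-G(J+1)}}{P'(x_0)}\sum_{s\in\Sigma}x_0^{Gs},
\qquad\eta:=\frac{i\varepsilon}{q\,\zeta^{q/4}}=\pm\frac\varepsilon q .$$
Both numbers are $O(2^{n/2}\varepsilon)$. We take $\rho:=1/(x_0+\xi)$,
$\omega:=\omega_0+\eta$ and
$$w:=T(x_0)+\xi T'(x_0)-i\eta\widehat T(x_0)
-\varepsilon\sum_{k=1}^Kx_0^{Gj_k}.$$

If $D(x_0)\ne T(x_0)$, the difference is a non-zero integer of the fixed field
$\QQ(x_0,\zeta)$, whose conjugates have modulus at most $2n2^n$. Its modulus is
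thus at least $C^{-n}$, and $|z_n-w|\ge\varepsilon$.

If $D(x_0)=T(x_0)$, take $f$ from (\ref{fibre}). Define $h_j\in\ZZ$ by
$\Omega_{Gj}=q(j+h_j)+q/4$ for free $j$, and set $h_{j_k}:=1$. Then (\ref{conv})
and (\ref{taylor}) give
\begin{equation}\label{first}
z_n-w=\varepsilon\Big(\sum_{j=1}^J\big(h_j-F_j(f)\big)x_0^{Gj}+Y\Big)
+O(2^n\varepsilon^2).
\end{equation}
Here $Y=O(nx_0^{G(J+1)})$ comes from the terms of $\widehat D-\widehat T$ of
degree at least $G(J+1)$. For the configurations $\mathcal K(f,h)$ we have
$Y=0$, since $A(x_0)=B(x_0)$.

If $f$ is a solution, take $\mathcal K(f,h)$ with $h_j=F_j(f)$, which belongs to
$\{0,1\}$ by Lemma \ref{lwire}. The bracket in (\ref{first}) vanishes, and (a)
holds with $\delta=C2^n\varepsilon^2$. If there is no solution, the integers
$h_j-F_j(f)$ are never all zero, and their moduli are at most $2n$. Since
$nx_0^G\to0$, the bracket has modulus at least $x_0^{GJ}/2$. Hence
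$\dist(w,\Rc_n)\ge2^{-n}\varepsilon$, which proves (b).
\end{proof}

\subsection{Typical fingers}
\begin{Theorem}\label{thmeagre}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the tractable fingers form a meagre
subset of $(1,\infty)\times(0,\pi)$.
\end{Theorem}
\begin{proof}
There are countably many algorithms equipped with a polynomial clock. Fix one,
and let $Z$ be the set of fingers for which it always achieves (\ref{ik}). Any
run uses finitely many approximations of the parameters, and these remain valid
for all nearby fingers. For fixed controls, both sides of (\ref{ik}) are
continuous in $(\rho,\omega)$. Hence $Z$ is closed.

Suppose that $Z$ contains a non-empty open set $U$. Run the algorithm on the
data of Theorem \ref{thopen}, with $2^{-k}\le\delta$, and evaluate the error of
its answer. The error is at most $3\delta$ in case (a). In case (b) it is at
least $8\delta$, with probability at least $2/3$. Thus {\sc Exact Cover} is in
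BPP. If this is not so, every $Z$ is nowhere dense.
\end{proof}

\section{A single hard finger: the case of right angles}\label{sright}
Let $\omega=\pi/2$ and $x=1/\rho$. A sequence of the form
$d_j=u_j(-i)^{\Omega_j}$ is called \emph{admissible}. Its terms lie in
$\{0,\pm1,\pm i\}$, and a non-zero term is never followed immediately by its
opposite. Set
$$\|y\|:=|\re y|+|\im y|,\qquad L:=\frac1{\rho-1},\qquad\theta:=1-xL.$$
The tail $y=\sum_{l\ge0}d_{j+l}x^l$ of an admissible sequence then satisfies
\begin{equation}\label{tail}
\|y-d_j\|\le L,\qquad\text{and}\qquad
\re(\bar d_jy)\ge\theta\ \text{ if }d_j\ne0.
\end{equation}

\begin{Proposition}\label{peasy}
If $\rho>1+\sqrt2$, then the finger $(\rho,\pi/2)$ is tractable.
\end{Proposition}
\begin{proof}
The hypothesis means $\theta>L$. If two admissible sequences first differ at
$j$, then by (\ref{tail}) their tails differ in norm by at least
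$\min\{\theta-L,\,2-2L\}>0$. So the values of distinct admissible strings of
length $j$ are at least $cx^j$ apart, for some $c>0$.

Generate the strings by increasing length, up to $n$, storing a choice of
controls for each possible final direction. Keep a string of length $j$ if its
value is within $2x^j$ of $w$, discard it if the distance exceeds $3x^j$, and do
either in between. Only kept strings are extended, so boundedly many strings of
each length are examined. Return the best examined string, up to an error
$2^{-k}$, padded with retracted phalanxes.

Consider an optimal string. If it is examined, we are done. Otherwise one of its
prefixes, of length $j$, is examined and discarded. The values of the two
strings differ by at most $x^j$. Hence $\dist(w,\Rc_n)\ge x^j$, and the error of
the prefix is at most $2\dist(w,\Rc_n)$.
\end{proof}

\subsection{Targets with prescribed expansions}
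\begin{Lemma}\label{lgreedy}
If $2<\rho_0<1+\sqrt2$, there are binary sequences $(a_j)_{j\ge2}$ and
$(b_j)_{j\ge2}$ such that
$$1=\rho_0^{-1}+\sum_{j\ge2}(a_j+b_j)\rho_0^{-j},$$
and neither sequence contains three consecutive ones after its first zero.
\end{Lemma}
\begin{proof}
Apply the greedy algorithm: $y_1:=\rho_0-1$,
$e_j:=\min\{2,\lfloor\rho_0y_{j-1}\rfloor\}$ and $y_j:=\rho_0y_{j-1}-e_j$. The
number $y_1$ is smaller than the repelling fixed point $2/(\rho_0-1)$ of
$y\mapsto\rho_0y-2$. So there is a first $k\ge2$ with $e_k<2$, and $0\le y_j<1$
for all $j\ge k$. Thus $1=\rho_0^{-1}+\sum_{j\ge2}e_j\rho_0^{-j}$. If $j>k$ and
$e_j=2$, then $\rho_0y_j<\rho_0(\rho_0-2)<1$, whence $e_{j+1}=0$.

Write $e_j=a_j+b_j$, giving the digits equal to $1$ alternately to the two
sequences. Zeros occur only from the index $k$ on. Three consecutive ones
starting at $j>k$ would force $e_j=e_{j+1}=1$, contrary to the alternation.
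\end{proof}

Fix $\rho_0\in(7/3,1+\sqrt2)$ and a large integer $\ell$. Set $N:=\ell+10$ and
$$A:=1-\sum_{j=2}^\ell a_jX^j,\qquad B:=X+\sum_{j=2}^\ell b_jX^j .$$
For a possibly infinite set $\Sigma$ of positive integers, define
$\rho=1/x$ by
\begin{equation}\label{base}
A(x)=B(x)+S(x),\qquad S:=\sum_{s\in\Sigma}X^{(2s+1)N}.
\end{equation}
The function $B+S-A$ has derivative at least $1$ on $(0,1)$ and is
$O(2^{-\ell})$ at $1/\rho_0$. Thus $\rho$ is well defined, and it tends to
$\rho_0$ as $\ell\to\infty$, uniformly in $\Sigma$. We may assume
$7/3<\rho<1+\sqrt2$. Then
\begin{equation}\label{numbers}
x<\frac37,\qquad L<\frac34,\qquad\theta>\frac{19}{28},\qquad
L-\frac1{\rho^3-1}<\frac34-\frac1{13.1}<\theta-0.004 .
\end{equation}

Let $p_1,\dots,p_M$ now be any distinct positive integers, let
$\sigma_\nu\in\{1,i\}$, and let $(\kappa_j)_{j\ge1}$ be a finitely supported
sequence in $\ZZ[i]$. For $f\in\{0,1\}^M$ set
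$$\gamma_j(f):=\kappa_j+\sum_{\nu:\ j-p_\nu\in\Sigma}\sigma_\nu f_\nu,$$
$$\sum_jt_j^fX^j:=\sum_\nu\sigma_\nu X^{2Np_\nu}\big((1-f_\nu)A+f_\nu B\big)
+\sum_j\gamma_j(f)X^{(2j+1)N}.$$
By (\ref{base}), the number $w:=\sum_jt^f_jx^j$ does not depend on $f$. We call
\emph{corners} the four numbers $\pm1\pm i$.

\begin{Lemma}\label{ltrack}
Assume that the real and imaginary parts of all the $\gamma_j(f)$ lie in
$\{0,\pm1\}$.
\begin{enumerate}
\item[(i)] If some sequence $t^f$ contains no corner, then $w\in\Rc_\infty$.
\item[(ii)] If every $t^f$ has a corner among its first $m$ terms, then
$\dist(w,\Rc_\infty)\ge x^m/2000$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The sequence $t^f$ is supported on the \emph{blocks} $[2Np_\nu,2Np_\nu+\ell]$
and on the \emph{slots} $(2j+1)N$. These are at least $10$ places apart from
each other and from the index $0$. The only change of direction inside a block
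is a reversal across at least two joints. Hence (i) follows from Remark
\ref{rfeas}.

For (ii), suppose that an admissible sequence $d$ has value within $x^m/2000$ of
$w$. It differs from every $t^f$ at some index $j\le m$. Choose $f$ so that the
first such $j$ is as large as possible, and write $t=t^f$. Let $y$ be the tail
of $d$ at $j$. Consider the first block or slot that does not end before $j$,
and let $y^*$ be its contribution to $\sum_{l\ge0}t_{j+l}x^l$. Then
$$\|y-y^*\|\le\frac{\sqrt2}{2000}+2\sum_{l\ge10}x^l<0.002 .$$
By (\ref{tail}) and (\ref{numbers}),
\begin{equation}\label{test}
\|y^*-d_j\|<1,\qquad\text{and}\qquad
\re(\bar d_jy^*)>\theta-0.002\ \text{ if }d_j\ne0.
\end{equation}
Note that $A(x)$ and $B(x)$ lie in $[0,1]$. We reach a contradiction for each
possible position of $j$. In the last three cases $j$ belongs to the $\nu$-th
block.
\begin{enumerate}
\item $j$ is outside the blocks and the slots. Then $d_j\ne t_j=0$, while both
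coordinates of $y^*$ are at most $x<3/7$ in modulus. This contradicts
(\ref{test}).
\item $j$ is a slot. Then $y^*=t_j\in\ZZ[i]$, and (\ref{test}) gives $d_j=t_j$.
\item $j$ is the first index of the block. Then $y^*\in\sigma_\nu[0,1]$, so
$d_j\in\{0,\sigma_\nu\}$ by (\ref{test}). Changing $f_\nu$ exchanges these two
values of $t_j$ and does not affect earlier terms. This contradicts the choice
of $f$.
\item $j$ is a later index and $t_j\ne0$. The remaining terms of the block are
$0$ or $t_j$, so $y^*=rt_j$ with $r\ge1$. Again (\ref{test}) gives $d_j=t_j$.
\item $j$ is a later index and $t_j=0$, so that $d_j\neq0$. If $f_\nu=0$ and $j$
is the second index, then $y^*\in-\sigma_\nu[0,1]$. So (\ref{test}) forces
$d_j=-\sigma_\nu=-d_{j-1}$, which is not admissible. Otherwise Lemma
\ref{lgreedy} gives $|y^*|\le L-\sum_{k\ge1}x^{3k}$. By (\ref{numbers}) this is
less than $\theta-0.004$, contrary to (\ref{test}).\qedhere
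\end{enumerate}
\end{proof}

\subsection{One ratio for all instances}
\begin{Theorem}\label{thone}
Let $\omega=\pi/2$. The interval $(7/3,1+\sqrt2)$ contains a dense set of
polynomial time computable ratios $\rho$ with the following property. For every
fixed $\varepsilon\in(0,1)$ it is NP-hard, under deterministic reductions, to
distinguish the cases
$$\dist(w,\Rc_n)\le\rho^{-n}\qquad\text{and}\qquad
\dist(w,\Rc_\infty)\ge\rho^{-n^\varepsilon},$$
where the input consists of $w\in\QQ(i)$ and of $n\ge2$ written in unary.
\end{Theorem}
\begin{proof}
We reduce from {\sc Set Splitting} with sets of two or three elements, which is
NP-complete \cite[SP4]{GJ}. Call $(a,b,c)\in\{1,\dots,r\}^3$ a \emph{triple} if
$a\ne b$ and $b\ne c$. Given a family of triples, one must decide whether
$\{1,\dots,r\}$ has a two-colouring in which no member of the family is
monochromatic.

For each $r\ge4$ introduce the variables $1,\dots,r$, with $\sigma_\nu=1$, and
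one more variable $\tau$ for every triple, with $\sigma_\tau=i$. For every
triple $\tau=(a,b,c)$ list the two sets $\{a,b,\tau\}$ and $\{b,c,\tau\}$. This
list depends on $r$ only. Section \ref{swire} attaches to it numbers
$p^{(r)}_\nu$, $j^{(r)}_k$ and a set $\Sigma^{(r)}$, all bounded by
$J\le18r^{12}<r^{15}/2$. For $h\ge1$ let $r_h:=2^{2^h}$ and $Z_h:=r_h^{15}$, so
that $Z_{h+1}=Z_h^2$. Define
$$\Sigma:=\bigcup_{h\ge1}Z_h\Sigma^{(r_h)}.$$
The $h$-th set in this union consists of multiples of $Z_h$ and lies in
$[Z_h,Z_{h+1}/2)$. Let $\rho$ be given by (\ref{base}). The elements of $\Sigma$
below $t$ can be listed in time polynomial in $t$. Since $(B+S-A)'\ge1$,
bisection shows that $\rho$ is polynomial time computable. As $\rho_0$ and
$\ell$ vary, these ratios are dense.

Given an instance, add unused points until $r=r_h$ for some $h$. For $r\ge2$
this at most squares $r$. Take $p_\nu:=Z_hp_\nu^{(r)}$. We check that the other
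parts of $\Sigma$ do not interfere. Suppose that $p_\nu+s=p_{\nu'}+s'$ with
$s>s'$ in $\Sigma$. If $s$ is in the $k$-th part, then
$Z_k/2<s-s'<Z_{k+1}/2$. But $s-s'$ is a multiple of $Z_h$ in $[Z_h,Z_{h+1}/2)$.
Thus $k=h$, and $Z_h$ divides $s'$, so $s'$ is in the $h$-th part too. By Lemma
\ref{lwire}, the set $\{\nu\mid j-p_\nu\in\Sigma\}$ is therefore the $k$-th
listed set when $j=Z_hj_k^{(r)}$, and it has at most one element for all other
$j$.

Set $\kappa_j:=0$ for these other $j$. At the two indices attached to
$\tau=(a,b,c)$ choose $\kappa_j$ so that $\gamma_j(f)$ equals, respectively,
$$(f_a+f_b-1)+if_\tau\qquad\text{and}\qquad(f_b+f_c-1)+i(f_\tau-\chi_\tau).$$
Here $\chi_\tau=1$ if $\tau$ belongs to the given family, and $\chi_\tau=0$
otherwise. If $\chi_\tau=0$, the choice $f_\tau=0$ avoids both corners. If
$\chi_\tau=1$, some choice of $f_\tau$ avoids both corners exactly when
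$f_a\ne f_b$ or $f_b\ne f_c$. All corners have index at most $m:=2NZ_{h+1}$,
which is polynomial in $r$. By Lemma \ref{ltrack}, $w\in\Rc_\infty$ if the
instance is solvable, and $\dist(w,\Rc_\infty)\ge x^m/2000\ge2x^{m+10}$ if it is
not.

Taking $f=0$ expresses $w$ as an explicit polynomial in $x$. Let
$n:=(m+10)^{\lceil1/\varepsilon\rceil}$ and round $w$ within $x^n/4$ to an
element of $\QQ(i)$. Every point of $\Rc_\infty$ is within $Lx^n<3x^n/4$ of
$\Rc_n$. So the rounded target satisfies the first inequality of the statement
if the instance is solvable, and the second one if it is not.
\end{proof}

\begin{Remark}
Unless $\mathrm P=\mathrm{NP}$, these fingers are not tractable, and the
constant in Proposition \ref{peasy} cannot be lowered. For large $n$ the two
cases of Theorem \ref{thone} imply $\dist(w,\Rc_\infty)\le2^{-n}$ and
$\dist(w,\Rc_\infty)\ge2^{1-n}$, respectively. Hence it is NP-hard to decide the
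colour of one pixel in a picture of the self-similar set $\Rc_\infty$.
\end{Remark}

\section{Conclusions}
Self-similarity reduces the description of the finger to two real numbers, but
it does not make the inverse kinematics easy. The problem is NP-hard, under
randomized reductions, in every open set of parameters, however fast the
phalanxes shrink. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, tractable fingers
are topologically exceptional. For right angles, unless
$\mathrm P=\mathrm{NP}$, the supremum of the intractable ratios is $1+\sqrt2$.

The two kinds of result concern different accuracies. Theorems \ref{thopen} and
\ref{thmeagre} use errors much smaller than the last phalanx, so they do not
exclude greedy algorithms with error of order $\rho^{-n}$. Theorem \ref{thone}
covers that accuracy too, for the fingers it constructs. We have not decided the
complexity for Lebesgue almost every finger, or for a general fixed finger with
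algebraic $\rho$ and $e^{i\omega}$, and we have not treated the variant in which
self-intersections are forbidden.

\end{document}
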